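\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\SNR}{\mathsf{SNR}}

\begin{document}
\sloppy

\title{Power Allocation for Noisy Boosting\\ from a Single Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kim, Cassuto, and Varshney on allocating transmit power to the base classifiers of a boosting classifier. The theorem expresses the optimal signal-to-noise ratios through the Lambert $W$ function, and was derived from the Karush--Kuhn--Tucker (KKT) conditions. We compare a minimizer with one other feasible allocation, its rescaled negative gradient, and find by expanding a square that the two coincide. No multiplier theorem, convexity of the objective, or case analysis is needed, and uniqueness follows as well. We also shorten the proofs of the accompanying results: the Markov and Chernoff bounds on the mismatch probability, the convexity of the Chernoff bound, and the geometric-mean formula for the optimized proxy.
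\end{abstract}

\section{Introduction}

A boosting algorithm such as AdaBoost~\cite{Freund1997} produces $T$ base classifiers and combines their decisions by a weighted vote. When these decisions reach the voter over noisy channels, some of them are flipped. A flip matters more when its weight is large, so a limited power budget should be divided unevenly.

Kim, Cassuto, and Varshney~\cite{Kim2019} made this principle quantitative. They bounded the probability that noise changes the vote in terms of \emph{proxies} $\sum_t \beta_t p_t$, where $p_t$ is the flip probability of classifier $t$ and $\beta_t>0$ measures its importance. They then showed that, over Gaussian channels with variances $\sigma_t^2$, such a proxy is minimized by the signal-to-noise ratios
\[
\SNR_t^* = W\!\left(\frac{\beta_t^2}{8\pi\sigma_t^4\nu^2}\right)
\]
for a dual variable $\nu>0$~\cite[Theorem~7]{Kim2019}. This allocation is the end product of their analysis, and we regard it as their main theorem. We prove it in full generality. We also reprove the bounds and the convexity statement that support it~\cite[Theorems~1, 2, and~5]{Kim2019}, without using any result of~\cite{Kim2019}.

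Our proof rests on one observation: since extra power helps on every channel, the negative gradient of the proxy has positive entries. After rescaling to the budget, it is therefore \emph{itself a feasible allocation}. Moving toward it improves any allocation that differs from it. Hence a minimizer equals its own rescaled negative gradient, and the square of this equation is the formula above.

This differs from the \emph{multiplier} proofs of the formula. The proof in~\cite{Kim2019} invokes the KKT conditions with $T+1$ multipliers. It rules out a zero budget multiplier, then rules out zero amplitudes, and then removes $T$ multipliers by complementary slackness. A recent solution of a problem of the same form, arising in model downloading, also goes through the KKT conditions~\cite[Appendix~C]{Layer2026}. In our proof, one vector equality shows at once that the budget is exhausted, that all amplitudes are positive, and that the stationarity equation holds. The framework of~\cite{Kim2019} was developed further in~\cite{Kim2020,Kim2023}. We have not examined the proofs in those versions, so our step-by-step comparison is with~\cite{Kim2019}.

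Our proof also differs from \emph{verification} in the manner of Everett~\cite{Everett1963}, the usual way to avoid the KKT theorem. That route minimizes a penalized objective globally for each $\nu$, using the shape of the Gaussian tail. It then needs a continuity and limit argument to find a $\nu$ that meets the budget. We evaluate the gradient at one point and obtain $\nu$ from its length.

The tools themselves are classical. The rescaled negative gradient is the search point of the Frank--Wolfe method~\cite{Frank1956}. The closest arguments we know are the textbook description of stationary points over a ball~\cite[Ch.~9]{Beck2014} and the analysis of the generalized power method, where~\cite[Proposition~3]{Journee2010} gives a general form of our distance estimate. Our contribution is to apply this device to the allocation problem, where it also disposes of the sign constraints. For the supporting results, we use the comparison of a perturbation with a margin~\cite{Sakr2017,Kim2019}, the standard exponential moment bound for weighted Bernoulli sums~\cite{Raghavan1988}, and the arithmetic--geometric mean (AM--GM) argument familiar from bit allocation~\cite[Ch.~8]{Gersho1992}.

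Section~\ref{sec:model} fixes the model, and Section~\ref{sec:proxy} treats the proxies. Section~\ref{sec:resource} states the main theorem, whose proof is Appendix~\ref{pf:main}. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} sums up.

\section{Model of the Noisy Vote}\label{sec:model}

\subsection{Weighted Vote}

Fix data points $\vect{x}_1,\ldots,\vect{x}_N$, base classifiers $f_1,\ldots,f_T$ with values in $\{+1,-1\}$, and coefficients $\alpha_t>0$. The \emph{score} and the \emph{margin} of $\vect{x}_n$ are
\begin{equation}
g_n=\sum_{t=1}^T \alpha_t f_t(\vect{x}_n), \qquad \gamma_n=|g_n|.
\end{equation}
The decision is the sign of the score. Ties may be resolved by any rule.

\subsection{Flipped Votes}

Let $\delta_{t,n}\in\{0,1\}$ indicate that noise flips $f_t(\vect{x}_n)$. As in~\cite{Kim2019}, for each $n$ the variables $\delta_{1,n},\ldots,\delta_{T,n}$ are independent, with $\mathbb{E}[\delta_{t,n}]=p_t$. The voter computes the noisy score
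\begin{equation}\label{eq:noisy}
\widehat{g}_n = g_n-2\sum_{t=1}^T \alpha_t f_t(\vect{x}_n)\,\delta_{t,n}.
\end{equation}
Let $P_m(\vect{x}_n)$ be the probability that $\widehat{g}_n$ and $g_n$ lead to different decisions. The \emph{mismatch probability} is the average $P_m=\frac1N\sum_n P_m(\vect{x}_n)$.

\section{Proxies for the Mismatch Probability}\label{sec:proxy}

The three proxies below are those of~\cite{Kim2019}. That paper derives its bounds by splitting the base classifiers according to their votes and treating the two signs of $g_n$ separately. Both splits can be avoided by using the total flipped weight
\[
D_n=\sum_{t=1}^T \alpha_t\delta_{t,n}.
\]
By~\eqref{eq:noisy}, $|\widehat{g}_n-g_n|\le 2D_n$. A perturbation smaller than $|g_n|$ preserves the sign of $g_n$, so
\begin{equation}\label{eq:tail}
P_m(\vect{x}_n)\le \Pr\left(D_n\ge \gamma_n/2\right).
\end{equation}

\subsection{Markov Proxy}

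\begin{definition}
The Markov proxy is $\widehat{p}_M=\sum_t\alpha_t p_t$.
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{Kim2019}}]\label{thm:markov}
We have
\begin{equation}\label{eq:markov}
P_m(\vect{x}_n)\le\frac{2\widehat{p}_M}{\gamma_n},
\qquad
P_m\le\frac{1}{N}\sum_{n=1}^N\frac{2\widehat{p}_M}{\gamma_n},
\end{equation}
where a fraction with $\gamma_n=0$ is read as $+\infty$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:bounds}.
\end{IEEEproof}

\begin{remark}[Sharpness]
The constant $2$ cannot be lowered. Take two agreeing classifiers with coefficients $\frac12+\epsilon$ and $\frac12-\epsilon$ and flip probabilities $p>0$ and $0$, respectively. Then $P_m(\vect{x}_n)=p$, while the bound is $(1+2\epsilon)p$.
\end{remark}

\subsection{Chernoff Proxy}

\begin{definition}
For $s>0$, the Chernoff proxy is $\widehat{p}_C(s)=\sum_t(e^{s\alpha_t}-1)p_t$.
\end{definition}

\begin{theorem}[{\cite[Theorems~2 and~5]{Kim2019}}]\label{thm:chernoff}
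For every $s>0$,
\begin{equation}\label{eq:chernoff}
P_m\le h(s)\triangleq\frac1N\sum_{n=1}^N\exp\left(\widehat{p}_C(s)-\frac{s\gamma_n}{2}\right).
\end{equation}
The function $h$ is convex, and is minimized by any $s>0$ with
\begin{equation}\label{eq:best_s}
\sum_{n=1}^N\left(\sum_{t=1}^T p_t\alpha_te^{s\alpha_t}-\frac{\gamma_n}{2}\right)e^{-s\gamma_n/2}=0.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:bounds}.
\end{IEEEproof}

In~\cite{Kim2019}, the factor $e^{\widehat{p}_C(s)}$ stands outside the sum, and convexity is checked by differentiating the product twice. Keeping the factor inside makes that computation unnecessary.

\subsection{Gaussian Proxy}

\begin{definition}
The Gaussian proxy is $\widehat{p}_G=\sum_t\alpha_t^2p_t$.
\end{definition}

By~\eqref{eq:noisy} and independence, $\widehat{g}_n-g_n$ has mean $-2\sum_t\alpha_tf_t(\vect{x}_n)p_t$ and variance $4\sum_t\alpha_t^2p_t(1-p_t)\le4\widehat{p}_G$. These two moments are the exact content of~\cite[Theorem~3]{Kim2019}. The normal law proposed there for this discrete variable is a modeling approximation, which we neither prove nor use.

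\begin{remark}[Importance Metrics]
Each proxy equals $\sum_t\beta_tp_t$, where the importance metric $\beta_t$ is $\alpha_t$, $e^{s\alpha_t}-1$, or $\alpha_t^2$. From now on we use only that $\beta_t>0$.
\end{remark}

\section{Power Allocation for the Noisy Vote}\label{sec:resource}

\subsection{The Optimization Problem}

Let classifier $t$ send its vote with amplitude $r_t\ge0$ through additive $\mathcal{N}(0,\sigma_t^2)$ noise. Then $\SNR_t=r_t^2/\sigma_t^2$ and $p_t=Q(r_t/\sigma_t)$, where $Q(x)=\frac{1}{\sqrt{2\pi}}\int_x^\infty e^{-v^2/2}\,dv$. With a power budget $\mathcal{C}$ and the Euclidean norm $\|\cdot\|$, the problem is
\begin{equation}\label{eq:problem}
\begin{aligned}
&\underset{\vect{r}}{\text{minimize}} && F(\vect{r})=\sum_{t=1}^T\beta_t\,Q\!\left(\frac{r_t}{\sigma_t}\right)\\
&\text{subject to} && \|\vect{r}\|^2\le\mathcal{C},\quad r_1,\ldots,r_T\ge0.
\end{aligned}
\end{equation}

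\subsection{The Optimal Allocation}

Let $W$ be the Lambert function~\cite{Corless1996}, the inverse of the strictly increasing bijection $x\mapsto xe^x$ of $[0,\infty)$.

\begin{theorem}[{Main Theorem, \cite[Theorem~7]{Kim2019}}]\label{thm:main}
For any positive $\beta_t$, $\sigma_t$, and $\mathcal{C}$, problem~\eqref{eq:problem} has exactly one solution $\vect{r}^*$. It is given by
\begin{equation}\label{eq:solution}
\SNR_t^*=\left(\frac{r_t^*}{\sigma_t}\right)^2=W\!\left(\frac{\beta_t^2}{8\pi\sigma_t^4\nu^2}\right),
\end{equation}
where $\nu$ is the unique positive number with
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\sigma_t^2\,W\!\left(\frac{\beta_t^2}{8\pi\sigma_t^4\nu^2}\right)=\mathcal{C}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pf:main}.
\end{IEEEproof}

Thus every classifier receives some power, and among equally noisy channels the more important classifier receives more.

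\begin{remark}[The Dual Variable]
The proof produces $\nu>0$ with $\nabla F(\vect{r}^*)+2\nu\vect{r}^*=\vect{0}$, $\|\vect{r}^*\|^2=\mathcal{C}$, and all $r_t^*>0$. These are the KKT conditions with multiplier $\nu$ on the budget and multiplier $0$ on each inactive sign constraint. So $\nu$ is the dual variable named in~\cite{Kim2019}, and its existence is part of what we prove.
\end{remark}

\subsection{The Optimized Proxy}

Suppose now that $\sigma_t=\sigma$ for all $t$, and put
\[
\rho=\frac{\mathcal{C}}{T\sigma^2},\quad
G=\Big(\prod_{t=1}^T\beta_t\Big)^{1/T},\quad
\kappa=2\log\frac{G}{\min_t\beta_t}.
\]
The approximation $F(\vect{r}^*)\approx\frac T2Ge^{-\rho/2}$ of~\cite[Corollary~8]{Kim2019} comes from replacing $F$ by
\[
\widetilde{F}(\vect{r})=\frac12\sum_{t=1}^T\beta_te^{-\SNR_t/2}
\]
and solving a second KKT system. The AM--GM inequality gives this value directly and shows when it is attained. To relate it to $F$ itself, we use Craig's formula~\cite{Craig1991}:
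\begin{equation}\label{eq:craig}
Q(x)=\frac1\pi\int_0^{\pi/2}\exp\left(-\frac{x^2}{2\sin^2\theta}\right)d\theta,\quad x\ge0.
\end{equation}

\begin{corollary}\label{cor:gm}
The minimum of $\widetilde{F}$ over the feasible set equals $\frac T2Ge^{-\rho/2}$ if and only if $\rho\ge\kappa$. In that case,
\begin{equation}\label{eq:sandwich}
TG\,Q(\sqrt\rho)\le F(\vect{r}^*)\le\frac T2\,Ge^{-\rho/2}.
\end{equation}
The lower bound holds for every $\rho>0$.
\end{corollary}
\begin{IEEEproof}
A feasible allocation has $\sum_t\SNR_t\le T\rho$. Hence, for $k>0$, AM--GM gives
\begin{equation}\label{eq:amgm}
\sum_{t=1}^T\beta_te^{-k\,\SNR_t}\ge TGe^{-k\rho}.
\end{equation}
Equality means that the budget is exhausted and all terms are equal. For $k=\frac12$, this says $\SNR_t=\rho+2\log(\beta_t/G)$, and these values are all nonnegative exactly when $\rho\ge\kappa$. This proves the first claim. The upper bound follows because~\eqref{eq:craig} implies $F\le\widetilde{F}$ on the feasible set. For the lower bound, set $k=1/(2\sin^2\theta)$ in~\eqref{eq:amgm} and integrate as in~\eqref{eq:craig}.
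\end{IEEEproof}

Both sides of~\eqref{eq:sandwich} are proportional to $G$ and have the same exponential rate in $\rho$, which gives the approximation a precise meaning. The condition $\rho\ge\kappa$ is not stated in~\cite{Kim2019}.

\section{Numerical Example}\label{sec:example}

The constants can be checked by hand. Let $T=2$, $\sigma_1=\sigma_2=1$, $\mathcal{C}=5$, and $(\beta_1,\beta_2)=(2e^{3/2},1)$. For $\nu=(8\pi e)^{-1/2}$, formula~\eqref{eq:solution} gives $W(4e^4)=4$ and $W(e)=1$. These add up to the budget, so $\vect{r}^*=(2,1)$. Direct differentiation gives $-\nabla F(\vect{r}^*)=(2\pi e)^{-1/2}(2,1)$, which is indeed $2\nu\vect{r}^*$.

The optimal value is about $0.363$, against $0.567$ for equal powers. Here $\rho=2.5$ exceeds $\kappa\approx2.19$, and the two sides of~\eqref{eq:sandwich} are about $0.341$ and $0.858$.

\section{Conclusion}\label{sec:conclusion}

The optimal power allocation for noisy boosting follows from comparing a minimizer with its rescaled negative gradient. The comparison uses only that the objective is differentiable with negative partial derivatives. The Gaussian density matters only when the resulting equation is solved in terms of $W$. The supporting bounds are tail estimates for one nonnegative variable, the flipped weight. As in~\cite{Kim2019}, the allocation is optimal for the proxy; we make no claim that it minimizes the mismatch probability itself.

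\appendices

\section{Proof of Theorems~\ref{thm:markov} and~\ref{thm:chernoff}}\label{pf:bounds}

Since $D_n\ge0$ and $\mathbb{E}[D_n]=\widehat{p}_M$, Markov's inequality turns~\eqref{eq:tail} into $P_m(\vect{x}_n)\le2\widehat{p}_M/\gamma_n$. Applying it to $e^{sD_n}$ instead, and using independence and $1+x\le e^x$, we get
\begin{align*}
P_m(\vect{x}_n)&\le e^{-s\gamma_n/2}\prod_{t=1}^T\bigl(1+(e^{s\alpha_t}-1)p_t\bigr)\\
&\le\exp\left(\widehat{p}_C(s)-s\gamma_n/2\right).
\end{align*}
Averaging over $n$ gives~\eqref{eq:markov} and~\eqref{eq:chernoff}.

Each exponent in~\eqref{eq:chernoff} is a nonnegative combination of exponentials plus an affine function, so it is convex in $s$. Exponentiating and averaging preserve convexity, so $h$ is convex. The left side of~\eqref{eq:best_s} is $Ne^{-\widehat{p}_C(s)}h'(s)$, so any root minimizes $h$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{pf:main}

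The feasible set is compact and $F$ is continuous, so a minimizer exists. Let $\vect{r}$ be any minimizer. For every $t$,
\begin{equation}\label{eq:gradient}
-\frac{\partial F}{\partial r_t}(\vect{r})=\frac{\beta_t}{\sqrt{2\pi}\,\sigma_t}\,e^{-\SNR_t/2}>0.
\end{equation}
We can therefore write $-\nabla F(\vect{r})=2\nu\vect{u}$, where $\nu>0$, $\|\vect{u}\|^2=\mathcal{C}$, and $\vect{u}$ has positive entries. Then $\vect{u}$ is feasible, and so is the segment from $\vect{r}$ to $\vect{u}$. As $\vect{r}$ is a minimizer, the derivative of $F$ at $\vect{r}$ along this segment is nonnegative:
\[
0\le\langle\nabla F(\vect{r}),\vect{u}-\vect{r}\rangle=2\nu\bigl(\langle\vect{u},\vect{r}\rangle-\mathcal{C}\bigr).
\]
Consequently,
\[
\|\vect{u}-\vect{r}\|^2=\|\vect{u}\|^2+\|\vect{r}\|^2-2\langle\vect{u},\vect{r}\rangle\le\mathcal{C}+\mathcal{C}-2\mathcal{C}=0.
\]
So $\vect{r}=\vect{u}$, that is, the quantity in~\eqref{eq:gradient} equals $2\nu r_t$. Squaring this equality gives
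\[
\SNR_t\,e^{\SNR_t}=\frac{\beta_t^2}{8\pi\sigma_t^4\nu^2},
\]
which is~\eqref{eq:solution}.

Finally, $\|\vect{r}\|^2=\mathcal{C}$ is~\eqref{eq:budget}. Its left side is strictly decreasing in $\nu$, so it determines $\nu$, and then~\eqref{eq:solution} determines the minimizer. \hfill$\blacksquare$

\end{document}
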